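# Efficient Inference in Topic Models Needs Quadratically Many Words

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Ge, Koehler, Ma and Moitra showed that a thresholded linear estimator recovers the proportions of the $r$ topics in a document, out of $k$ known topics, to $\ell_1$ error $\epsilon$ from $O(\lambda^2r^2\log k/\epsilon^2)$ words. Here $\lambda$ is a condition number of the topic matrix. When every set of $2r$ topics is well conditioned, exhaustive search needs only $O(r\log k/\epsilon^2)$ words. We show that efficient algorithms cannot obtain this saving. Under the randomized Exponential Time Hypothesis, every polynomial time algorithm needs $\Omega(\lambda^2r^2\log k/\epsilon^2)$ words, even on matrices of bounded restricted condition number. This bound and the hidden constant depend only on the exponent of the running time. Thus the linear estimator is optimal in all four parameters, and topic inference has an $r$ versus $r^2$ gap that follows from a worst-case assumption. Under a one-way function assumption, the lower bound also holds on average for a fixed matrix that may be preprocessed without limit.

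## 1 Introduction

A guarantee for inference in a latent variable model says how much data an algorithm needs in order to find the hidden variables. There are two reasons why such a guarantee might be impossible to improve. With less data the hidden variables may be undetermined, or they may be determined but hard to compute.

For topic models, Arora et al. (2016) gave a fast algorithm whose required document length is quadratic in the number of topics that the document uses. They also gave a lower bound of the first kind, on a matrix for which different sparse mixtures of topics look alike. This leaves open whether the quadratic dependence can be removed when sparse mixtures are easy to tell apart. We show that it cannot, for a reason of the second kind.

### 1.1 Setup and Overview

A *word-topic matrix* $A\in\mathbb R^{D\times k}$ has $k$ columns, each a distribution on $D$ words. A document consists of $n$ independent words drawn from $Ax^*$, where $x^*$ is an unknown probability vector with at most $r$ nonzero entries. Given $A$ and the document, we want $\hat x$ with $\|\hat x-x^*\|_1\le\epsilon$.

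Building on Kleinberg and Sandler (2008), Arora et al. multiply the word frequencies by a left inverse of $A$ with small entries, and then threshold. This Thresholded Linear Inverse (TLI) algorithm uses $O(\lambda^2r^2\log k/\epsilon^2)$ words, where $\lambda$ is the $\ell_\infty\to\ell_1$ condition number (their Theorem 4.1).

They also consider the restricted $\ell_1$ condition number $\bar\kappa$. Once the support is known, and provided no weight on it is very small, maximum likelihood has error $\widetilde O(\bar\kappa\sqrt{r/n})$ (their Theorem 5.3). This rate suggests that about $r$ words should be enough when $\bar\kappa$ is bounded. However, both that theorem and the search for the support require $n\gtrsim r^2\log k$. Their $\Omega(r^2)$ lower bound does not explain the discrepancy, since it concerns exact support recovery on a matrix with $\bar\kappa\gtrsim\sqrt r$.

Bing et al. (2022) later showed that maximum likelihood can adapt to an unknown support. Their analysis needs conditioning on a cone that contains dense vectors, together with an incoherence condition. Their minimax lower bound is of order $\sqrt{r/n}$.

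**Statistical vs Computational Limits.** If $A$ has bounded condition number on $2r$-sparse vectors, then exhaustive search does succeed with $O(r\log k/\epsilon^2)$ words (Proposition 3.1). So any obstacle must be computational. Sontag and Roy (2011) proved that inference problems for topic models are NP-hard on worst-case documents. Our documents come from the model, and the problem becomes easy once they are long enough. A reduction must therefore produce random documents of just the right length.

Gaps between $r$ and $r^2$ samples are familiar from sparse PCA and related problems, where they are derived from planted clique and its variants (Berthet and Rigollet, 2013; Brennan and Bresler, 2020). Gaps from worst-case assumptions are rarer. Zhang, Wainwright and Jordan (2014) obtain one for sparse regression, in terms of the restricted eigenvalue and for estimators with sparse output. Blanc et al. (2025) obtain tradeoffs for specially built PAC learning problems. Lin, Mirrokni and Woodruff (2026) relate restricted condition numbers to the sparsity that efficient least squares algorithms can achieve. None of these results bounds the length of documents.

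**Hiding a Hard Problem Behind a Good Inverse.** We encode the solution of a constraint system by a constant number of its projections to a space of dimension seven. Linear checks force every sparse real combination of such projections to come from actual solutions. This gives a hard linear system in which all small sets of columns are well conditioned. We then replace each column by $\Theta(r)$ topics, and add words that tell these copies apart.

To give the matrix a good left inverse, we append words indexed by the rows of a Hadamard matrix. These words must eventually reveal the solution, because TLI succeeds. But our hard vectors are constant on each group of copies, so only an $O(1/r)$ fraction of the Hadamard rows respond to them. We give the words of those rows a high background frequency in every topic. The left inverse is unaffected, while the information in one word falls to $O(\epsilon^2/\lambda^2r^2)$. A document shorter than TLI requires then carries $O(\log k)$ bits that the reduction does not know, and it can afford to guess them.

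Several of these ideas have precedents. Zhang et al. stack a hard block on a weak, well conditioned block. Blanc et al. guess what a small sample reveals about a witness. Soundness against combinations of assignments appears in Khot and Saket (2014), and Kudria and Luo (2026) prove hardness of decoding problems with unique solutions using tensors. Reconstructing finite sets from projections goes back to Rényi (1952); see Matoušek et al. (2008) for generic directions.

**Main results.** For matrices whose restricted condition number is at most a large constant, the required document lengths are as follows.

| Algorithm | Number of words |
|---|---|
| Exhaustive search (Proposition 3.1) | $O(r\log k/\epsilon^2)$ |
| TLI (Arora et al., 2016) | $O(\lambda^2r^2\log k/\epsilon^2)$ |
| Any algorithm with running time $k^c$ (Theorem 4.1) | $\Omega(\lambda^2r^2\log k/\epsilon^2)$ |

The bound on the restricted condition number and the hidden constants depend only on $c$. The lower bound covers $\lambda$ as small as $1.01$, any growing sparsity $r\le k^{0.99}$, and error as large as $1/2$. It places no restriction on the form of the output.

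In applications the matrix is fixed, and one may spend a long time preparing to use it, as TLI does when it computes its inverse. Theorem 4.2 shows, under a cryptographic assumption, that preprocessing does not help. This remains true when $x^*$ is drawn from a known prior.

## 2 Notations and Setup

We write $\mathcal S_k$ for the probability simplex and $|f|$ for the size of the support of a vector or function $f$. Logarithms are base two. For $m$ a power of two, $H_m$ is the $m\times m$ Hadamard matrix. Its entries are $\pm1$, its row $0$ is all ones, and $H_m^\top H_m=mI$.

**Condition Numbers.**

**Definition 2.1.** Let $\lambda(A)$ be the least $\lambda$ such that $\|v\|_\infty\le\lambda\|Av\|_1$ for all $v$. Let $\bar\kappa_m(A)$ be the least $\bar\kappa$ such that $\|v\|_1\le\bar\kappa\|Av\|_1$ for all $v$ with $|v|\le m$.

Both are at least $1$. The unrestricted number $\kappa(A)=\bar\kappa_k(A)$ is that of Kleinberg and Sandler.

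**Definition 2.2.** A *regime* assigns to each large $k$ an integer $r$ and rationals $\lambda,\epsilon$, computable in time $O(k)$, such that
$$r\to\infty,\qquad r\le k^{0.99},\qquad 1.01\le\lambda\le k,\qquad 1/k\le\epsilon\le1/2 .$$
Given a regime, $\mathcal A_k(c,K)$ is the set of word-topic matrices with $k$ topics, at most $k^3$ words and rational entries of at most $k^2$ bits that satisfy
$$\lambda(A)\le\lambda\qquad\text{and}\qquad\bar\kappa_{cr}(A)\le K .$$
We also put
$$n_K=\left\lfloor\frac{\lambda^2r^2\log k}{K\epsilon^2}\right\rfloor .$$

An algorithm *succeeds on $A$ with $n$ words* if, for every $r$-sparse $x^*\in\mathcal S_k$, it outputs $\hat x$ with $\|\hat x-x^*\|_1\le\epsilon$ with probability at least $2/3$. It is given $A$, the parameters and the document.

**Complexity Assumptions.** Our main theorem uses only the first of the following.

**Assumption 2.3.** For every $a$ there is a $\tau$ such that no bounded-error randomized algorithm decides in time $O(N^a)$ whether an $N$-vertex graph has a clique of size $\tau$.

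This is a form of $\mathrm{W[1]}\ne\mathrm{FPT}$. By the reduction of Chen et al. (2006), it follows from the randomized Exponential Time Hypothesis, which says that randomized algorithms for 3-SAT need time exponential in the number of variables.

**Assumption 2.4.** There are constants $a,\beta>0$ and injective functions $F_N$ on $\{0,1\}^N$, computed by fan-in two circuits with at most $aN$ gates (inputs included), with the following property. For large $N$, no circuit of size $2^{\beta N}$ inverts $F_N$ on more than a $2^{-\beta N}$ fraction of inputs.

For assumptions of this type see Goldreich (2000) and Applebaum (2017).

## 3 Recovery from Short Documents

We first record two upper bounds that frame the question. Both use standard techniques, and the proofs are in Appendix A. The first is a minimum distance estimate in the style of Yatracos (1985).

**Proposition 3.1.** *With no limit on running time, one can succeed on any $A$ with $O(\bar\kappa_{2r}(A)^2\,r\log k/\epsilon^2)$ words.*

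The second shows that a quadratic lower bound cannot hold if we bound the unrestricted condition number instead.

**Proposition 3.2.** *In polynomial time, one can succeed on any $A$ with $O(\kappa(A)^2\,r/\epsilon^2)$ words.*

## 4 Computational Lower Bounds

In this section we state the lower bounds and derive both from one reduction.

**Theorem 4.1.** *Under Assumption 2.3, for every integer $c\ge2$ there is a constant $K$ such that the following holds in every regime. No randomized algorithm with running time $k^c$ succeeds with $n_K$ words on all $A\in\mathcal A_k(c,K)$ for all large $k$.*

For example, take $\lambda=1.01$ and $\epsilon=1/2$, and consider matrices with $\lambda(A)\le1.01$ and $\bar\kappa_{2r}(A)\le\log\log k$. Exhaustive search needs $O(r\log k\,(\log\log k)^2)$ words. Every polynomial time algorithm needs $\Omega(r^2\log k)$ words for infinitely many $k$.

**Theorem 4.2.** *Under Assumption 2.4, for every integer $c\ge2$ there is a constant $K$ such that the following holds in every regime. For infinitely many $k$ there are a matrix $A\in\mathcal A_k(c,K)$ and a prior on $r$-sparse vectors of $\mathcal S_k$, samplable by polynomial size circuits, such that every randomized circuit of size $k^c$ that is given $n_K$ words satisfies*
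$$\Pr\big[\|\hat x-x^*\|_1\le\epsilon\big]\le1/k .$$
*The circuit may depend arbitrarily on $A$ and on the prior.*

We reduce from the following kind of problem.

**Definition 4.3.** A *system* on $t$ variables over $\mathbb F_p$ consists of a table $C_S\subseteq\mathbb F_p^S$ for each three-element set $S\subseteq[t]$, and a nonempty set $O\subseteq[t]$ of *public* variables. A *solution* is a point $z\in\mathbb F_p^t$ with $z_S\in C_S$ for all $S$. The system is *$m$-separated* if, for every set of at most $m$ solutions, some public variable takes a different value on each of them.

A system with only one solution is $m$-separated for every $m$.

**Proposition 4.4.** *For all integers $c\ge2$ and $t\ge8$ there is a constant $K$ such that the following holds in every regime. Let $p$ be a large prime, let $k$ be the least power of two that is at least $p^{800}$, and take any $16c$-separated system on $t$ variables over $\mathbb F_p$.*

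1. *From the system one can build a random matrix $A$ that lies in $\mathcal A_k(c,K)$ with probability at least $0.9$.*
2. *From each solution $z$ one can compute an $r$-sparse vector $x^z\in\mathcal S_k$. From any $\hat x$ with $\|\hat x-x^z\|_1\le\epsilon$ one can compute a list of constant length that contains $z$.*
3. *From $A$, the system and the public values $z_O$, one can sample a simulated document of $n_K$ words. If an algorithm achieves some outcome with probability $\rho$ on a document from $Ax^z$, then it does so with probability at least $\rho^2/k-2^{-k}$ on the simulated document.*

*All these procedures take time polynomial in $k$ and in the length of their input, with an exponent that does not depend on $c$ or $t$.*

The proof occupies Sections 5 and 6.

*Proof of Theorem 4.1.* Let $\tau\ge4$, to be chosen, and let $K$ be given by Proposition 4.4 with $t=2\tau$. Suppose that an algorithm as in the theorem exists. We use it to find a $\tau$-clique in a graph on $[N]$.

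Give each vertex $a$ an independent uniform weight $\omega(a)\in[2N]$. If there is a $\tau$-clique, then with probability at least $1/2$ the lightest one is unique, by the isolation lemma (Mulmuley, Vazirani and Vazirani, 1987). Choose a prime $p$ with $2N\tau<p\le4N\tau$. For each $b\le2N\tau$, form a system with variables $a_1,\dots,a_\tau,b_1,\dots,b_\tau$. Its constraints say that $a_1<\dots<a_\tau$ are pairwise adjacent vertices and that
$$b_1=\omega(a_1),\qquad b_i=b_{i-1}+\omega(a_i),\qquad b_\tau=b .$$
The public variable is $b_\tau$. If the lightest clique is unique and has weight $b$, then this system has exactly one solution $z$.

For each $b$, build $A$ and run the algorithm on $10k$ independent simulated documents, stopping each run after $k^c$ steps. Decode the outputs and accept if a clique appears. We never accept a graph without a $\tau$-clique.

For the correct $b$, suppose that $A\in\mathcal A_k(c,K)$. Then each run produces $z$ with probability at least $4/(9k)-2^{-k}$, so some run does with probability at least $0.9$. Hence a graph with a $\tau$-clique is accepted with probability at least $0.4$, which repetition amplifies.

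Since $k=O(N^{800})$, the total time is $O(N^{Cc})$ for an absolute constant $C$. Choosing $\tau$ from Assumption 2.3 with $a=Cc$ gives a contradiction. ∎

*Proof of Theorem 4.2.* Let $\tau\ge4$ be a large constant. Divide the output gates of the circuit for $F_N$ into $\tau$ groups, and its other gates into $\tau$ groups, each of size at most $g=\lceil aN/\tau\rceil$. Choose a prime $p$ between $2^g$ and $2^{g+1}$, and represent the values of each group by one variable. Require that each variable is a valid encoding and that each gate is evaluated correctly. Every such constraint involves at most three variables.

Let $y_1,\dots,y_\tau$ be the variables of the output groups. For each $\xi=1,\dots,(16c)^2\tau$, add variables and constraints that evaluate $\sum_iy_i\xi^{i-1}$ by Horner's rule, and make the result public. The number of variables $t$ depends only on $c$ and $\tau$.

Solutions correspond bijectively to inputs of $F_N$. Since $F_N$ is injective, two different solutions give different polynomials, and so they agree on fewer than $\tau$ public variables. A set of at most $16c$ solutions has fewer than $(16c)^2$ pairs. The system is therefore $16c$-separated.

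Fix an outcome $A\in\mathcal A_k(c,K)$ of Proposition 4.4. The prior is the law of $x^z$, where $z$ is the solution corresponding to a uniform input. Suppose that a circuit of size $k^c$ has error at most $\epsilon$ with probability $\rho_z$ under $x^z$, and that $\mathbb E\rho_z>1/k$.

Given a value of $F_N$, we compute the public values, simulate a document, run the circuit, decode, and test each candidate against $F_N$. This inverts $F_N$ with probability at least
$$\mathbb E\rho_z^2/k-2^{-k}\ge k^{-3}/2 .$$
After fixing the random bits we have a circuit of size $k^{O(c)}$. As $k=O(2^{800aN/\tau})$, this contradicts Assumption 2.4 when $\tau$ is large in terms of $a,\beta$ and $c$. ∎

## 5 Encoding Solutions by Projections

In this section we turn a system into a matrix in which all small sets of columns are independent. The main difficulty is that a real vector in the kernel need not resemble the encoding of any one assignment.

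**Proposition 5.1.** *For all integers $s\ge1$ and $t\ge8$ there is a constant $d$ such that the following holds for all large primes $p$. From a $2s$-separated system one can construct a matrix $M$ with entries in $\{0,\pm1\}$, with at most $dp^7$ columns and $O(p^6)$ rows, and with at most $d+t$ nonzero entries in each column, such that:*

1. *Any $sd$ or fewer columns of $M$ are linearly independent over $\mathbb R$.*
2. *The columns are divided into $d$ classes. Each solution $z$ selects one column from each class. If $u_z$ is the indicator vector of these columns, then $Mu_z$ can be computed from $z_O$.*
3. *Given one column from each class, at least half of them selected by $z$, one can compute a list of at most $2^d$ points that contains $z$.*

*All running times are polynomial in $p$ with an absolute exponent.*

For a real function $f$ on a finite vector space $V$ and a direction $w$, let $\pi_wf$ be the function on $V/\langle w\rangle$ obtained by summing $f$ along each line in direction $w$. We use the same notation on quotients of $V$. These projections commute. Our first step is to show that sparse functions that look pairwise like projections really are projections.

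**Lemma 5.2.** *Let $w_1,\dots,w_m\in V$ be such that any five are linearly independent, and write $\pi_i=\pi_{w_i}$. Let $f_i:V/\langle w_i\rangle\to\mathbb R$ satisfy $\pi_jf_i=\pi_if_j$ for all $i\ne j$. Put $a=\frac1m\sum_i|f_i|$, and suppose that $a\le b$ and $m\ge100b^2$ for some $b\ge1$. Then there is $f:V\to\mathbb R$ with $|f|\le2a$ and $\pi_if=f_i$ for every $i$.*

*Proof.* We regard the support of $f_i$ as a set of lines in direction $w_i$. Let $I=\{i:|f_i|\le2a\}$, so that $|I|\ge m/2$. Call a triple of distinct indices $i,j,l\in I$ *good* if, for each of $f_i,f_j,f_l$, the support lines lie in different cosets of $\langle w_i,w_j,w_l\rangle$.

We first show that most triples are good. Fix $i$ and two support lines of $f_i$, which differ by some $\delta\notin\langle w_i\rangle$. If $\delta$ lies in both $\langle w_i,w_j,w_l\rangle$ and $\langle w_i,w_{j'},w_{l'}\rangle$, then $\{j,l\}$ meets $\{j',l'\}$, by independence. So a random pair from $I\setminus\{i\}$ puts the two lines in the same coset with probability at most $4/(|I|-1)$. Each of the three functions has at most $2b^2$ pairs of support lines. Hence a random triple fails to be good with probability at most
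$$\frac{24b^2}{|I|-1}<\frac12 .$$
By averaging there are two indices, say $1$ and $2$, for which $J=\{l:(1,2,l)\text{ is good}\}$ has size at least $(|I|-2)/2\ge m/5$.

Next we define $f$. If $i$ and $j$ belong to a good triple, then each coset of $\langle w_i,w_j\rangle$ contains at most one support line of $f_i$ and at most one of $f_j$. The equation $\pi_jf_i=\pi_if_j$ therefore matches the two supports bijectively. Matched lines carry the same value and meet in a point. Let $f$ place these values at the meeting points for the pair $1,2$. Then $|f|=|f_1|\le2a$.

Take $l\in J$ and $z$ in the support of $f$. Each of the planes $z+\langle w_1,w_l\rangle$ and $z+\langle w_2,w_l\rangle$ contains a support line of $f_l$ with value $f(z)$. Both lines lie in $z+\langle w_1,w_2,w_l\rangle$, so they coincide. They must equal the intersection of the two planes, which is $z+\langle w_l\rangle$. Different points $z$ give different lines because the triple is good, and $|f_l|=|f_1|=|f|$. Thus $f_l=\pi_lf$ for every $l\in J$.

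Finally, take $i\notin J$ and put $g=f_i-\pi_if$. For $l\in J$ we have $\pi_lg=\pi_i(f_l-\pi_lf)=0$. So from any support point of $g$, some nonzero step in direction $w_l$ leads to another support point. Suppose that $g(y)\ne0$. For each pair $l<l'$ in $J$, two such steps give a support point $y+\alpha w_l+\alpha'w_{l'}$ with $\alpha,\alpha'\ne0$. By independence, these points are distinct modulo $w_i$. Hence
$$|g|\ge\binom{|J|}2\ge\frac{m^2}{60}>bm+2b\ge|f_i|+|f| ,$$
which is impossible. So $g=0$. ∎

Each use of the lemma lowers the dimension by one. We apply it along a tree whose degrees grow rapidly with depth.

**The directions.** Put $T=t-7$ and $s_0=2^Ts$. For $j=1,\dots,T$ put
$$d_j=100\,t^3s_{j-1}^2,\qquad s_j=s_{j-1}d_j/2 .$$
Let $d=d_1\cdots d_T$, so that $s_T=sd$. Choose disjoint sets $W_1,\dots,W_T\subseteq\mathbb Z^t$ with $|W_j|=d_j$ such that:

* any $t-3$ vectors of $\bigcup_jW_j$ are linearly independent;
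* for each $j$ and each three-element set $S$, at least $s_0^2$ vectors of $W_j$ vanish on $S$.

The vectors can be chosen one at a time, because the space $\{w\in\mathbb Q^t:w_S=0\}$ has dimension $t-3$ and is not covered by finitely many subspaces of dimension at most $t-4$. They depend only on $s$ and $t$. The independence persists modulo every large prime $p$, and from now on we work in $\mathbb F_p^t$.

A *node of depth $j$* is a sequence $\sigma\in W_1\times\dots\times W_j$, and we put $V_\sigma=\mathbb F_p^t/\langle\sigma\rangle$. The $d$ nodes of depth $T$ are the *leaves*. For a leaf, $V_\sigma$ has dimension seven. We will use the following observation several times.

> $(*)$ Let $Z$ be a set of points in a quotient of $\mathbb F_p^t$ by at most $T$ of the chosen vectors, none of them in $W_j$. Then projection along $w$ is injective on $Z$ for all but at most $\binom{|Z|}2$ vectors $w\in W_j$.

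Indeed, the vectors of $W_j$ are pairwise independent in the quotient, so each pair of points rules out at most one of them.

**The matrix.** The columns of $M$ are the pairs $(\sigma,y)$, where $\sigma$ is a leaf and $y\in V_\sigma$ is *admissible*. This means that $y_S\in C_S$ whenever all vectors of $\sigma$ vanish on $S$, in which case $y_S$ is well defined. The classes are the leaves. A vector $v$ indexed by columns is thus a family of functions $f_\sigma$, one for each leaf, supported on admissible points. The vector $Mv$ has two kinds of entries.

* *Consistency rows.* Let $\sigma,\sigma'$ be leaves that differ in exactly one position, where they have $w$ and $w'$ respectively. We record all values of $\pi_{w'}f_\sigma-\pi_wf_{\sigma'}$, once for each unordered pair of such leaves.
* *Public rows.* For each $i\in O$, fix a leaf $\sigma$ whose vectors all vanish in coordinate $i$. For each $\alpha\in\mathbb F_p$ we record $\sum_{y:\,y_i=\alpha}f_\sigma(y)$.

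*Proof of Proposition 5.1.* The bounds on the size of $M$ follow from the construction. A solution $z$ selects its own coset at each leaf. Then $Mu_z$ is $1$ in the public rows $(i,z_i)$ and $0$ elsewhere, which proves part 2.

By $(*)$, for any $Z\subseteq\mathbb F_p^t$ with $|Z|\le s_0$ and a uniformly random leaf $\sigma$,
$$\Pr\big[Z\to V_\sigma\text{ is not injective}\big]\le\sum_{j=1}^T\frac{s_0^2}{d_j}\le\frac1{100}.\tag{1}$$
In particular, the cosets of $z$ at any half of the leaves determine $z$. For part 3, we try every subset of the $d$ given cosets, intersect them by linear algebra, and keep the result when it is a single point.

For part 1, suppose that $Mv=0$ and $|v|\le sd=s_T$. We claim that for each $j$ there are functions $f_\sigma$ on $V_\sigma$, one for each node $\sigma$ of depth $j$, such that $f_\sigma$ projects to the functions at all leaves below $\sigma$ and $\sum_\sigma|f_\sigma|\le s_j$. This holds for $j=T$. Assume it for some $j\ge1$, and let $\sigma$ have depth $j-1$.

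For distinct $w,w'\in W_j$, the function $g=\pi_{w'}f_{\sigma w}-\pi_wf_{\sigma w'}$ has $|g|\le s_j$. Since $d_i>s_j^2$ for $i>j$, observation $(*)$ lets us choose $w_{j+1}\in W_{j+1},\dots,w_T\in W_T$ in turn so that their combined projection is injective on the support of $g$. The consistency rows for the leaves $(\sigma,w,w_{j+1},\dots,w_T)$ and $(\sigma,w',w_{j+1},\dots,w_T)$ say that this projection of $g$ is zero. Therefore $g=0$.

The functions at the children of $\sigma$ have average support size at most $s_j/d_j\le s_{j-1}$. Any five vectors of $W_j$ are independent in $V_\sigma$, because $(j-1)+5\le t-3$. Lemma 5.2, with $b=s_{j-1}$, now gives a function $f_\sigma$ that projects to each $f_{\sigma w}$ and satisfies
$$|f_\sigma|\le\frac2{d_j}\sum_{w\in W_j}|f_{\sigma w}| .$$
The sum over $\sigma$ is at most $2s_j/d_j=s_{j-1}$. This proves the claim.

At depth $0$ we obtain a single function $f$ on $\mathbb F_p^t$, whose support $Z$ has at most $s_0$ points. For each three-element set $S$, observation $(*)$ gives a leaf whose vectors vanish on $S$ and whose projection is injective on $Z$. The function at that leaf is supported on admissible points, so $z_S\in C_S$ for every $z\in Z$. Thus all points of $Z$ are solutions.

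By (1) we have $|v|\ge d|Z|/2$, and so $|Z|\le2s$. Some public variable takes a different value on each point of $Z$, and its public rows then list the values of $f$. These are all zero, so $f=0$ and $v=0$. ∎

## 6 The Word-Topic Matrix

We now prove Proposition 4.4. Apply Proposition 5.1 with $s=8c$. In this section, constants may depend on $c$ and $t$ only.

Let $R$ be the largest power of two with $(d+1)R\le r$. It exists for large $k$, and $r\le4dR$. Put $k_0=k/R$. Then $k_0\ge k^{0.01}\ge p^8>dp^7$. Replace $M$ by its direct sum with an identity matrix, so that it has exactly $k_0$ columns, and let $j_0$ be one of the new columns.

Any $sd$ columns are still independent. Applying Cramer's rule to a nonsingular square submatrix, whose determinant is a nonzero integer, we get
$$\|u\|_1\le(sd+1)!\,\|Mu\|_\infty\qquad\text{whenever }|u|\le sd.\tag{2}$$

The topics are the pairs $(j,l)\in[k_0]\times\mathbb Z_R$. For $v\in\mathbb R^k$, write $\bar v_j=\sum_lv(j,l)$. The vocabulary has three blocks.

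**Words that check the system.** Add zero rows to $M$ so that its number of rows is a power of two $h=O(k_0)$. The matrix $G=H_hM/(d+t)$ has entries in $[-1,1]$. Define a column-stochastic matrix $P$ with $2h$ rows by
$$P_{(a,\pm),j}=\frac{1\pm G_{aj}}{2h},$$
and define $A_1$ by $A_1v=P\bar v$. Since $Mu=(d+t)H_h^\top Gu/h$, we have
$$\|Pu\|_1\ge\frac{\|Gu\|_1}h\ge\frac{\|Mu\|_\infty}{d+t}.$$
With (2), this gives a constant $K_0$ such that
$$\|u\|_1\le K_0\|Pu\|_1\qquad\text{whenever }|u|\le sd.\tag{3}$$

**Words that separate the copies.** Choose independent uniformly random functions $\phi_1,\dots,\phi_{k^2}:[k_0]\to\mathbb Z_R$. The words of $A_2$ are the elements of $[k^2]\times\mathbb Z_R$. Its column $(j,l)$ is uniform on the $k^2$ words $(i,\,l+\phi_i(j))$. This is a hashing sketch as in Cormode and Muthukrishnan (2005), arranged so that the copies of each $j$ cover the words exactly evenly.

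**Words that provide the inverse.** Let $H=H_{k_0}\otimes H_R$, with rows indexed by pairs $(a,b)$ and columns by topics. Put $\gamma=(1-1/\lambda)/3\ge1/303$. For a topic $i$ define
$$(A_3)_{(a,b,\pm),i}=\frac{1\pm H_{(a,b),i}}{2\lambda k}+\frac{\gamma}{2k_0}\,\mathbf 1[b=0].$$
The second term is the background frequency.

Let $A$ be obtained by stacking $\gamma A_1$, $\gamma A_2$ and $A_3$. Its entries are nonnegative and each column sums to $3\gamma+1/\lambda=1$. It has $2h+k^2R+2k\le k^3$ rows for large $k$, and its entries have $O(k)$ bits.

**Lemma 6.1.** *We have $\lambda(A)\le\lambda$.*

*Proof.* Let $B_{i,(a,b,\pm)}=\pm\lambda H_{(a,b),i}$, and let $B$ vanish on the first two blocks. The terms of $A_3$ that do not depend on the sign cancel, so $BA=H^\top H/k=I$. Hence $\|v\|_\infty=\|BAv\|_\infty\le\lambda\|Av\|_1$. ∎

The first two blocks control the restricted condition number. The second detects vectors that vary within groups of copies. A sparse vector that is nearly constant on groups has most of its mass in few groups, and then the first block detects it.

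**Lemma 6.2.** *With probability $1-o(1)$, the number $\bar\kappa_{cr}(A)$ is at most a constant.*

*Proof.* Let $|v|\le cr\le4cdR$. Choose independent uniform $l_j\in\mathbb Z_R$ and put $X_j=R\,v(j,l_j)$. Then
$$\mathbb EX_j=\bar v_j,\qquad\sum_j\mathbb E|X_j|=\|v\|_1,\qquad\sum_j\Pr[X_j\ne0]\le4cd .$$
Define
$$\Psi(v)=\mathbb E\Big|\sum_jX_j\Big|,\qquad\Delta=\sum_j\mathbb E|X_j-\bar v_j| .$$

We first bound $\Delta$ by $\Psi(v)$. Let $Y_j=X_j-X_j'$, where the $X'_j$ are independent copies. Let $\nu_j$ count the indices $i\ne j$ with $Y_i\ne0$. Then $\nu_j$ is independent of $Y_j$ and $\mathbb E\nu_j\le8cd$. We have
$$2\Psi(v)\ge\mathbb E\Big|\sum_jY_j\Big|\ge\mathbb E\max_j|Y_j|\ge\sum_j\mathbb E\frac{|Y_j|}{1+\nu_j}\ge\frac{\Delta}{1+8cd}.\tag{4}$$
The second inequality follows by conditioning on the magnitudes of the $Y_j$ and averaging over their independent signs. The third compares the maximum with the mean of the nonzero terms. The last uses independence and Jensen's inequality.

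Call $j$ *heavy* if $\Pr[X_j\ne0]\ge1/2$. There are at most $8cd=sd$ heavy indices. Every other index satisfies $|\bar v_j|\le2\,\mathbb E|X_j-\bar v_j|$. So if $u$ is the restriction of $\bar v$ to the heavy indices, then $\|\bar v-u\|_1\le2\Delta$. By (3),
$$\|v\|_1\le\|\bar v\|_1+\Delta\le\|u\|_1+3\Delta\le K_0\big(\|A_1v\|_1+2\Delta\big)+3\Delta .$$
Together with (4), this gives a constant $K_1\ge1$ such that
$$\|v\|_1\le K_1\big(\|A_1v\|_1+\Psi(v)\big).\tag{5}$$

It remains to replace $\Psi(v)$ by $\|A_2v\|_1$. For any fixed $v$ with $\|v\|_1=1$,
$$\|A_2v\|_1=\frac1{k^2}\sum_{i=1}^{k^2}\ \sum_{b\in\mathbb Z_R}\Big|\sum_jv\big(j,b-\phi_i(j)\big)\Big|$$
is an average of $k^2$ independent variables in $[0,1]$, each with mean $\Psi(v)$. Put $\eta=1/(6K_1)$ and take an $\eta$-net of the unit sphere of $\ell_1^k$ with at most $(3/\eta)^k$ points. By Hoeffding's inequality, $\|A_2v\|_1\ge\Psi(v)-\eta$ on the whole net, except with probability at most $(3/\eta)^ke^{-2\eta^2k^2}=o(1)$.

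Both functions of $v$ are $1$-Lipschitz in $\ell_1$. So on this event $\|A_2v\|_1\ge\Psi(v)-3\eta\|v\|_1$ for all $v$. Substituting in (5), we get for every $cr$-sparse $v$
$$\|v\|_1\le2K_1\big(\|A_1v\|_1+\|A_2v\|_1\big)\le606K_1\|Av\|_1 .\qquad∎$$

**The hard vectors.** For a solution $z$, let $x^z$ be constant on each group of copies, with group totals
$$\bar x^z=(1-2\epsilon)\,e_{j_0}+\frac{2\epsilon}d\,u_z .$$
It lies in $\mathcal S_k$ and has at most $(d+1)R\le r$ nonzero entries. The next lemma is the source of the quadratic dependence on $r$.

**Lemma 6.3.** *There is a distribution $q$ on words, computable from $A$, the system and $z_O$, such that*
$$\chi^2(Ax^z\,\|\,q)\le\frac{20000\,d\,\epsilon^2}{\lambda^2r^2}.$$

*Proof.* On the first block, $Ax^z$ is determined by $M\bar x^z$, which can be computed from $z_O$. On the second block it is uniform, since $x^z$ is constant on groups. We let $q$ equal $Ax^z$ on these two blocks.

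Let $x^0$ be the restriction of $x^z$ to the copies of $j_0$, which does not depend on $z$. On the third block put
$$q(a,b,\pm)=\frac{1\pm(Hx^0)_{(a,b)}}{2\lambda k}+\frac\gamma{2k_0}\,\mathbf 1[b=0].$$
Then $q$ is a probability distribution.

The vector $x^z-x^0$ is constant on groups, and every row of $H_R$ other than row $0$ sums to zero. So $Ax^z$ and $q$ differ only on the words with $b=0$. On those words,
$$(Ax^z-q)(a,0,\pm)=\pm\frac{\epsilon\,(H_{k_0}u_z)_a}{\lambda kd},\qquad q(a,0,\pm)\ge\frac\gamma{2k_0}.$$
Since $\|H_{k_0}u_z\|_2^2=k_0d$, we obtain
$$\chi^2(Ax^z\,\|\,q)\le2\cdot\frac{2k_0}\gamma\cdot\frac{\epsilon^2k_0d}{\lambda^2k^2d^2}=\frac{4\epsilon^2}{\gamma\lambda^2R^2d}.$$
The lemma follows from $R\ge r/(4d)$ and $\gamma\ge1/303$. ∎

*Proof of Proposition 4.4.* Let $K$ be an integer that is at least $40000d$ and at least the constant of Lemma 6.2. Part 1 follows from Lemmas 6.1 and 6.2.

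For part 2, add up $\hat x$ over each group of copies, which does not increase the $\ell_1$ error. In each of the $d$ classes, choose the column with the largest total. A wrong choice forces an error of at least $2\epsilon/d$ within that class. So at least half of the choices are right, and part 3 of Proposition 5.1 produces the list.

For part 3, draw $n_K$ independent words from $q$. By Lemma 6.3 and the choice of $K$, the likelihood ratio of a real document to this one has second moment
$$\big(1+\chi^2(Ax^z\,\|\,q)\big)^{n_K}\le e^{(\log k)/2}\le k .$$
Suppose that an outcome has probability $\rho$ on real documents and $\rho'$ on documents from $q$. The Cauchy–Schwarz inequality gives $\rho^2\le k\rho'$. Finally, $n_K\le k^7$, so a document from $q$ can be sampled to total variation error $2^{-k}$ in time polynomial in $k$, with an absolute exponent. ∎

**Remark.** When $\epsilon=1/2$, the vector $x^z$ is uniform on its support, so its nonzero entries are at least $1/r$. Both assumptions in Section 5 of Arora et al. then hold, and the support of $x^z$ reveals $z$. Hence no polynomial time method can supply the support for their maximum likelihood step from $o(r^2\log k)$ words.

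## 7 Conclusion

We have shown that the document length required by the Thresholded Linear Inverse algorithm is optimal for polynomial time inference, even on matrices where exhaustive search saves a factor of order $\lambda^2r$. In particular, under Assumption 2.3, no polynomial time algorithm achieves $\ell_1$ error $1/2$ from $g(\lambda(A),\bar\kappa_{2r}(A))\cdot o(r^2\log k)$ words, whatever the function $g$. A stronger hypothesis on the matrix is needed to do better, and Proposition 3.2 gives one.

The constant $K$ in our theorems grows very quickly with the exponent $c$. Our proof therefore does not exclude algorithms whose exponent increases with the restricted condition number. The matrices are also specially constructed, and the results make no claim about those learned from real corpora.

## A Missing Proofs in Section 3

Let $y\in\mathbb R^D$ be the vector of word counts. Both proofs use the following fact. Let $S$ be a set of $m$ topics and let $\sigma\in\{\pm1\}^S$. On the subspace $A\mathbb R^S$ of $\ell_1^D$, the functional $Av\mapsto\sigma^\top v$ has norm at most $\bar\kappa_m(A)$. By the Hahn–Banach theorem there is a vector $g_\sigma$ with
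$$\|g_\sigma\|_\infty\le\bar\kappa_m(A),\qquad(A^\top g_\sigma)_S=\sigma .$$
It can be found by linear programming.

*Proof of Proposition 3.1.* Take $m=2r$ and $\bar\kappa=\bar\kappa_{2r}(A)$. There are at most $(2k)^{2r}$ choices of $(S,\sigma)$. Output any $r$-sparse $\hat x\in\mathcal S_k$ such that
$$|g_\sigma^\top(A\hat x-y/n)|\le\epsilon/2\qquad\text{for all }(S,\sigma).$$
By Hoeffding's inequality, $x^*$ satisfies these constraints except with probability at most $2(2k)^{2r}e^{-n\epsilon^2/(8\bar\kappa^2)}$. This is below $1/3$ for the stated $n$.

Suppose that $x^*$ satisfies them. Choose $S$ containing both supports, and let $\sigma$ agree with the signs of $\hat x-x^*$. Then $\|\hat x-x^*\|_1=g_\sigma^\top A(\hat x-x^*)\le\epsilon$. ∎

*Proof of Proposition 3.2.* We use the classical factorization of the identity $\ell_1\to\ell_2$ through $L_\infty$. Let $h$ be the least power of two with $h\ge k$, and let $U$ consist of $k$ columns of $H_h$. Let $G$ have one row $g_\sigma^\top$ for each row $\sigma$ of $U$, so that $GA=U$.

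The matrix $B=U^\top G/h$ satisfies $BA=I$, and each of its columns has Euclidean norm at most $\kappa(A)$. Hence
$$\mathbb E\|By/n-x^*\|_2^2\le\kappa(A)^2/n .$$
Let $\hat x$ keep the $r$ entries of $By/n$ that are largest in absolute value. It is the nearest $r$-sparse vector to $By/n$, so $\|\hat x-x^*\|_2\le2\|By/n-x^*\|_2$. Since $\hat x-x^*$ is $2r$-sparse, we get $\mathbb E\|\hat x-x^*\|_1\le\kappa(A)\sqrt{8r/n}$. Markov's inequality completes the proof. ∎
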